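\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\continest}{\textsc{ConTinEst}\xspace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\OPT}{OPT}

\title{A Short Proof of a Corrected Guarantee for Influence\\
Estimation in Continuous-Time Diffusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many simulated cascades does it take to learn the influence of every small
set of nodes in a network? Du, Song, Gomez-Rodriguez and Zha (2013) stated a
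bound for their algorithm \continest. We show that their theorem is false as
printed, and that it remains false with the corrected variance of its 2017
journal version, because the algorithm averages heavy-tailed variables. We then
change only the last step, replacing the average by a Catoni-type estimate, and
prove the journal bound with no loss in its constants and no extra samples or
labels. The proof takes half a page and cites no concentration theorem. It
consists of a gamma integral, the inequalities of Markov and Jensen, and a union
bound. We also determine, up to a constant factor, how many labels make the 2013
sample size attainable, and give a valid guarantee for the unchanged algorithm.
\end{abstract}

\section{Introduction}

To choose the first adopters of a product, one has to compare the expected reach
of many candidate sets of nodes~\cite{kkt}, often before a
deadline~\cite{influmax}. For continuous-time diffusion networks~\cite{netrate},
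Du et al.~\cite{du13} gave a fast way to do so. Their algorithm \continest
simulates the network $n$ times, estimates the reach in each simulation from $m$
of Cohen's random labelings~\cite{cohen}, and averages the results. Their main
theorem asserts that the influence of every set of at most $C$ nodes is then
estimated within $\epsilon$, with overall failure probability $\delta$, for an
explicit $n$ proportional to $\log(2|\Vcal|/\delta)$. Later work developed other
sketches for timed influence~\cite{cdpw}, and sample bounds for discrete-time
models based on medians of means~\cite{sadeh,spaeh}.

However, that theorem cannot be proved as printed, for two reasons. First, the
argument in~\cite{du13} takes the variance of Cohen's estimate of a set of size
$S$ to be $S/(m-2)$, whereas it is $S^2/(m-2)$. The journal
version~\cite[Theorem~1]{du17} has the right variance. Second, the argument
applies Bernstein's inequality as if Cohen's estimate were bounded, whereas it
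has a polynomial tail. We show that this makes the statements of both versions
false on every network once $\delta$ is small enough.

We therefore prove a corrected theorem. It keeps the simulations, the labels,
the sample size and the conclusion of the journal version, for every $m\ge3$.
The price is that the final average is replaced by the root of one monotone
equation. This device, and the use of Markov's inequality to analyze it, are due
to Catoni~\cite{catoni}. Optimal mean estimation under a variance bound is
studied further in~\cite{degenne,vanparys}, and we claim no new principle of
mean estimation. Our contribution is the counterexamples and a short, complete
proof of the repaired guarantee.

The proof is short because it uses the function $\arsinh$, which belongs to
Catoni's class. Its exponential is $y+\sqrt{1+y^2}$, so the exponential moment
that we need is bounded by a single use of Jensen's inequality. This step takes
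the place of Bernstein's inequality. The other repairs that we know take more
steps and give less. Truncation followed by Bernstein's inequality
(Proposition~\ref{prop:avg}) needs more labels. A median of means needs blocks,
Chebyshev's inequality and a binomial tail bound, and its usual analysis loses a
constant factor. Catoni's general result~\cite[Proposition~2.4]{catoni} is tuned
with a variance bound, and yields the journal constants when $\epsilon$ is at
most a third of the bound $a$ on the reach.

\section{Continuous-Time Diffusion Networks}

We use the model and notation of~\cite{du13}. Logarithms are natural.

\medskip\noindent{\bf Cascades.}
Each edge $j\to i$ of a finite directed graph $(\Vcal,\Ecal)$ has an independent
transmission time $\tau_{ji}\ge0$ with an arbitrary density. Fix a time window
$T>0$. For a source set $\Acal\subseteq\Vcal$, the neighborhood $\Ncal(\Acal,T)$
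consists of the nodes at distance at most $T$ from $\Acal$ when the edges have
lengths $\tau_{ji}$. The influence of $\Acal$ is
$\sigma(\Acal,T)=\EE|\Ncal(\Acal,T)|$.

\medskip\noindent{\bf Parameters.}
Fix integers $C\ge1$ and $m\ge3$, an accuracy $\epsilon>0$, and
$\delta\in(0,1)$. The empty set has influence zero, so \emph{source set} will
mean a set with $1\le|\Acal|\le C$. Let $a$ be a given number such that
$|\Ncal(\Acal,T)|\le a$ almost surely for all source sets. One may always take
$a=|\Vcal|$.

\medskip\noindent{\bf Least Labels.}
Draw $n$ independent sets of transmission times. For each of them, draw $m$
independent labelings of the nodes by independent exponential variables of mean
one. Let $r_*^{l,u}(\Acal)$ be the least label in $\Ncal(\Acal,T)$ in labeling
$u$ of sample $l$, and put
\[
  X_l(\Acal)=\frac{m-1}{\sum_{u=1}^m r_*^{l,u}(\Acal)},
  \qquad
  \widehat\sigma(\Acal,T)=\frac1n\sum_{l=1}^n X_l(\Acal).
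\]
The average $\widehat\sigma$ is the output of \continest. Least labels can be
computed quickly from Cohen's lists~\cite{cohen,du13}, but our proofs do not
depend on how they are computed.

\section{Influence Estimation Problem and the Published Bounds}
\label{sec:problem}

Call an estimator \emph{$(\epsilon,\delta)$-accurate} if, with probability at
least $1-\delta$, it is within $\epsilon$ of $\sigma(\Acal,T)$ for all source
sets at once. The published claims are that $\widehat\sigma$ is
$(\epsilon,\delta)$-accurate whenever
\begin{equation}\label{eq:n}
  n\ \ge\ \frac{C\Lambda}{\epsilon^2}\log\frac{2|\Vcal|}{\delta},
\end{equation}
with $\Lambda=\Lambda_{13}$ in~\cite{du13} and $\Lambda=\Lambda_{17}$
in~\cite{du17}. With maxima taken over source sets, these constants are
\begin{align*}
  \Lambda_{13}&=\max_{\Acal}\Big(\frac{2\sigma(\Acal,T)}{m-2}
      +2\Var|\Ncal(\Acal,T)|\Big)+\frac{2a\epsilon}{3},\\
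  \Lambda_{17}&=2v+\frac{2a\epsilon}{3},\qquad\text{where}\quad
  v:=\max_{\Acal}\frac{\sigma(\Acal,T)^2+(m-1)\Var|\Ncal(\Acal,T)|}{m-2}.
\end{align*}
One sample with unusually small labels is enough to defeat both claims (see
Appendix~\ref{app:lower} for the proof).

\begin{proposition}\label{prop:false}
For every network, every source set $\Acal$ and every $n\ge1$,
\[
  \Pr\{\widehat\sigma(\Acal,T)>\sigma(\Acal,T)+\epsilon\}\ \ge\
  \frac{e^{-x}x^m}{m!},
  \qquad x:=\frac{m-1}{n(\sigma(\Acal,T)+\epsilon)}.
\]
\end{proposition}

This lower bound has order $n^{-m}$, while a guarantee under~\eqref{eq:n} would
make the failure probability exponentially small in $n$. So no $\Lambda$
independent of $\delta$ works for the average. For a concrete case, take a
one-node network with $C=a=1$, $m=3$, $\epsilon=1/3$ and $\delta=10^{-9}$. Then
$\Lambda_{13}=\Lambda_{17}=20/9$, and $n=450$ satisfies~\eqref{eq:n}. But
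$x=1/300$, so the failure probability exceeds $6\cdot10^{-9}$.

\section{Corrected Influence Estimation}

\subsection{Overall Algorithm}

The average is the root $\theta$ of $\sum_l(X_l-\theta)=0$. We damp the large
terms of this equation with the odd, strictly increasing function
$\arsinh y=\log(y+\sqrt{1+y^2})$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\continest with a damped average:
\begin{enumerate}
\item If $\epsilon\ge a/2$, return $\widetilde\sigma(\Acal,T)=a/2$.
\item Otherwise compute $X_1(\Acal),\dots,X_n(\Acal)$ as before, and set
\[
  \gamma=\frac Cn\log\frac{2|\Vcal|}{\delta},\qquad
  \lambda=\frac{2\sinh\gamma}{\epsilon}.
\]
\item Return as $\widetilde\sigma(\Acal,T)$ the root $\theta$ of
$\ \sum_{l=1}^n\arsinh\big(\lambda(X_l(\Acal)-\theta)\big)=0$.
\end{enumerate}}}

\medskip\noindent
The sum is continuous in $\theta$ and decreases strictly from $+\infty$ to
$-\infty$, so the root exists and is unique. Our main result is the following
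(see Appendix~\ref{app:main} for the proof).

\begin{theorem}\label{thm:main}
If $n$ satisfies~\eqref{eq:n} with $\Lambda=2v+\epsilon\min\{\epsilon,a/2\}$,
then $\widetilde\sigma$ is $(\epsilon,\delta)$-accurate. In particular, this
holds if $n$ satisfies~\eqref{eq:n} with the larger constant $\Lambda_{17}$.
\end{theorem}

Thus the journal sample size is enough, and its term $2a\epsilon/3$ can even be
replaced by $\epsilon^2$. Once $n$ is chosen, the algorithm needs no knowledge
of $v$. The work done on the graph is unchanged. For each query, bisection finds
the point of $[0,a]$ nearest to the root, up to a tolerance $\eta$, with
$O(n\log(2+a/\eta))$ evaluations of $\arsinh$, and this adds at most $\eta$ to
the error. Unlike the average, $\widetilde\sigma$ need not be unbiased.

\subsection{Number of Labels Needed for the 2013 Bound}

With enough labels, the 2013 sample size is also sufficient.

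\begin{corollary}\label{cor:13}
If $m\ge2+12a/\epsilon$ and $n$ satisfies~\eqref{eq:n} with
$\Lambda=\Lambda_{13}$, then $\widetilde\sigma$ is
$(\epsilon,\delta)$-accurate.
\end{corollary}

\begin{proof}
With $S=|\Ncal(\Acal,T)|$, the quantity maximized in $v$ equals
$\Var S+\EE S^2/(m-2)$, which is at most $\Var S+a\epsilon/12$. Hence
$2v+a\epsilon/2\le\Lambda_{13}$, and Theorem~\ref{thm:main} applies.
\end{proof}

In the worst case, this many labels are needed up to a constant factor, however
the least labels of the source set are combined (see Appendix~\ref{app:lower}
for the proof).

\begin{proposition}\label{prop:labels}
Let $\epsilon\ge1$ and $a\ge6\epsilon$ be integers, and let $C=1$,
$\delta\le1/(32a)$ and $m<a/(27\epsilon)$. There are two networks on the same
$a$ nodes, a node $s$, and an $n$ satisfying~\eqref{eq:n} with
$\Lambda=\Lambda_{13}$ on both networks, with the following property. Every
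function of the $nm$ least labels $r_*^{l,u}(\{s\})$ misses $\sigma(\{s\},T)$ by
more than $\epsilon$ with probability greater than $\delta$ on at least one of
the two networks.
\end{proposition}

\subsection{A Guarantee for the Unchanged Algorithm}

By Proposition~\ref{prop:false}, the average can have a sample size logarithmic
in $1/\delta$ only if $m$ grows as $\delta\to0$. Logarithmic growth is enough to
rescue the argument of~\cite{du13}, with worse constants (see
Appendix~\ref{app:avg} for the proof).

\begin{proposition}\label{prop:avg}
If $n$ satisfies~\eqref{eq:n} with $\Lambda=2v+5a\epsilon$, and
$m\ge\log(n|\Vcal|^C/\delta)$, then $\widehat\sigma$ is
$(\epsilon,2\delta)$-accurate.
\end{proposition}

\section{Influence Maximization}

The maximization guarantee of~\cite{du13} uses only uniform accuracy, so
Theorem~\ref{thm:main} restores it by the standard greedy argument~\cite{nwf}.
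Start from $\Acal_0=\emptyset$. For $k=1,\dots,C$, let
$\Acal_k=\Acal_{k-1}\cup\{i\}$, where $i\in\Vcal$ maximizes
$\widetilde\sigma(\Acal_{k-1}\cup\{i\},T)$. Write $\OPT$ for the largest
influence of a source set.

\begin{corollary}
Under the hypothesis of Theorem~\ref{thm:main},
$\sigma(\Acal_C,T)\ge(1-1/e)\OPT-2C\epsilon$ with probability at least
$1-\delta$.
\end{corollary}

\begin{proof}
Let $g_k=\OPT-\sigma(\Acal_k,T)$. Since
$\Ncal(\Acal,T)=\bigcup_{i\in\Acal}\Ncal(\{i\},T)$, influence is monotone and
submodular. So some node of an optimal set adds at least $g_{k-1}/C$ to the
influence of $\Acal_{k-1}$. If all estimates are within $\epsilon$, the chosen
node falls short of this by at most $2\epsilon$. Then
$g_k\le(1-1/C)g_{k-1}+2\epsilon$, which gives $g_C\le\OPT/e+2C\epsilon$.
\end{proof}

\section{Conclusions}

The published guarantee for \continest fails for the plain average, but the
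samples that the algorithm draws are sufficient. With a damped average, the
journal sample size follows from two moments and Markov's inequality. The 2013
sample size follows too when the number of labels has order $a/\epsilon$, and in
general it cannot be reached from fewer least labels.

\begin{thebibliography}{99}\small

\bibitem{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of
influence through a social network. In \emph{KDD}, pages 137--146, 2003.

\bibitem{influmax} M.~Gomez-Rodriguez and B.~Sch\"olkopf. Influence maximization
in continuous time diffusion networks. In \emph{ICML}, 2012.

\bibitem{netrate} M.~Gomez-Rodriguez, D.~Balduzzi, and B.~Sch\"olkopf.
Uncovering the temporal dynamics of diffusion networks. In \emph{ICML}, pages
561--568, 2011.

\bibitem{du13} N.~Du, L.~Song, M.~Gomez-Rodriguez, and H.~Zha. Scalable
influence estimation in continuous-time diffusion networks. In \emph{NIPS},
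pages 3147--3155, 2013. arXiv:1311.3669.

\bibitem{cohen} E.~Cohen. Size-estimation framework with applications to
transitive closure and reachability. \emph{Journal of Computer and System
Sciences}, 55(3):441--453, 1997.

\bibitem{cdpw} E.~Cohen, D.~Delling, T.~Pajor, and R.~F. Werneck. Distance-based
influence in networks: computation and maximization. arXiv:1410.6976, 2014.

\bibitem{sadeh} G.~Sadeh, E.~Cohen, and H.~Kaplan. Sample complexity bounds for
influence maximization. In \emph{ITCS}, 2020. arXiv:1907.13301.

\bibitem{spaeh} F.~Spaeh, T.~Haris, A.~Ene, and H.~L. Nguyen. Efficient
algorithms for influence maximization in general models and observed cascades.
arXiv:2606.22241, 2026.

\bibitem{du17} N.~Du, Y.~Liang, M.-F. Balcan, M.~Gomez-Rodriguez, H.~Zha, and
L.~Song. Scalable influence maximization for multiple products in
continuous-time diffusion networks. \emph{Journal of Machine Learning Research},
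18, 2017. arXiv:1612.02712.

\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical
variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e,
Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012. arXiv:1009.2048.

\bibitem{degenne} R.~Degenne and T.~Mathieu. Information lower bounds for robust
mean estimation. arXiv:2403.01892, 2024.

\bibitem{vanparys} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for
heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of
approximations for maximizing submodular set functions~I. \emph{Mathematical
Programming}, 14:265--294, 1978.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

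\end{thebibliography}

\appendix

\section{Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
If $\epsilon\ge a/2$, the answer $a/2$ is within $\epsilon$ of every influence.
So let $\epsilon<a/2$, in which case the hypothesis reads
$1+2v/\epsilon^2\le1/\gamma$. Fix a source set $\Acal$ and drop $\Acal$ and $T$
from the notation.

\medskip\noindent{\bf Moments.}
Let $S_l\ge1$ be the neighborhood size in sample $l$. Given the transmission
times, the $m$ least labels are independent exponentials of rate $S_l$. Hence
$G_l:=S_l\sum_u r_*^{l,u}$ is independent of $S_l$, and
\begin{equation}\label{eq:gamma}
  X_l=\frac{(m-1)S_l}{G_l},\qquad
  G_l\ \text{has density}\ \frac{t^{m-1}e^{-t}}{(m-1)!}\ \text{on }t>0.
\end{equation}
Integrating gives $\EE G_l^{-k}=(m-1-k)!/(m-1)!$ for $k=1,2$. So the i.i.d.\
variables $X_l$ have mean $\sigma$ and variance
$\frac{m-1}{m-2}\EE S_l^2-\sigma^2\le v$.

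\medskip\noindent{\bf Tails.}
Put $Y_l=\lambda(X_l-\sigma-\epsilon)$. If $\widetilde\sigma\ge\sigma+\epsilon$,
then $\sum_l\arsinh Y_l\ge0$ by monotonicity, that is,
$\prod_l\big(Y_l+\sqrt{1+Y_l^2}\big)\ge1$. The factors are positive and
independent, so the inequalities of Markov and Jensen give
\[
  \Pr\{\widetilde\sigma\ge\sigma+\epsilon\}
  \le\Big(\EE Y_1+\EE\sqrt{1+Y_1^2}\Big)^n
  \le\Big(-\lambda\epsilon+\sqrt{1+\lambda^2(v+\epsilon^2)}\Big)^n.
\]
Since $\lambda\epsilon=2\sinh\gamma$ and
$1+2v/\epsilon^2\le1/\gamma\le\coth\gamma$, we have
\[
  1+\lambda^2(v+\epsilon^2)\le1+2(1+\coth\gamma)\sinh^2\gamma=e^{2\gamma}.
\]
The probability is therefore at most $(e^\gamma-2\sinh\gamma)^n=e^{-n\gamma}$.
Because $\arsinh$ is odd, the same lines with $Y_l=\lambda(\sigma-X_l-\epsilon)$
give $\Pr\{\widetilde\sigma\le\sigma-\epsilon\}\le e^{-n\gamma}$.

\medskip\noindent{\bf Union bound.}
Every source set is the set of entries of some $C$-tuple of nodes, so there are
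at most $|\Vcal|^C$ of them. The total failure probability is at most
$2|\Vcal|^Ce^{-n\gamma}=2(\delta/2)^C\le\delta$.
\end{proof}

\section{Propositions~\ref{prop:false} and~\ref{prop:labels}}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The representation~\eqref{eq:gamma} holds for all $n$ and $\epsilon$. Since
$S_1\ge1$, it gives $\widehat\sigma\ge X_1/n\ge(m-1)/(nG_1)$. This exceeds
$\sigma+\epsilon$ when $G_1<x$, and
\[
  \Pr\{G_1<x\}=\int_0^x\frac{t^{m-1}e^{-t}}{(m-1)!}\,dt
  \ge\frac{e^{-x}x^m}{m!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
We use Le Cam's two-point method (see~\cite[Chapter~2]{tsybakov}). Both networks
are stars with edges from $s$ to the other $a-1$ nodes. In the first, every
transmission time is uniform on $[0,T]$. In the second, $3\epsilon$ of them are
instead uniform on $[2T,3T]$. All neighborhood sizes are deterministic. That of
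$s$ is $a$ in the first network and $b:=a-3\epsilon\ge a/2$ in the second.

On both networks, $\Lambda_{13}\le2a+2a\epsilon/3\le8a\epsilon/3$. Put
$L=\log(1/(4\delta))$. From $\delta\le1/(32a)$ we get $L>1$ and
$\log(2a/\delta)\le2L$. So $n:=\lceil16aL/(3\epsilon)\rceil$
satisfies~\eqref{eq:n} on both networks, and $n\le6aL/\epsilon$.

The $nm$ least labels are independent exponentials, of rate $a$ in the first
network and rate $b$ in the second. Let $p$ and $q$ be their joint densities.
Suppose that some function of them fails with probability at most $\delta$ on
each network. No number is within $\epsilon$ of both $a$ and $b$, so
$\int\min(p,q)\le2\delta$. By the Cauchy--Schwarz inequality,
\[
  \Big(\frac{4ab}{(a+b)^2}\Big)^{nm}=\Big(\int\sqrt{pq}\Big)^2
  \le\int\min(p,q)\int\max(p,q)\le4\delta.
\]
Taking logarithms,
\[
  L\le nm\log\Big(1+\frac{9\epsilon^2}{4ab}\Big)
   \le nm\,\frac{9\epsilon^2}{2a^2}
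   \le\frac{27m\epsilon}{a}\,L,
\]
which contradicts $m<a/(27\epsilon)$.
\end{proof}

\section{Proposition~\ref{prop:avg}}
\label{app:avg}

Only here do we use Bernstein's inequality~\cite[Chapter~2]{blm}: if
$Z_1,\dots,Z_n$ are i.i.d.\ with mean zero and variance at most $v$, and
$Z_l\le B$ for some $B>0$, then
\[
  \Pr\Big\{\frac1n\sum_lZ_l\ge\epsilon\Big\}
  \le\exp\Big(-\frac{n\epsilon^2}{2v+2B\epsilon/3}\Big).
\]

\begin{proof}
Let $B=e^2a$ and $X_l'=\min\{X_l,B\}$. By~\eqref{eq:gamma} and $m!\ge(m/e)^m$,
\[
  \Pr\{X_l\ne X_l'\}\le\Pr\{G_l<me^{-2}\}\le\frac{(me^{-2})^m}{m!}\le e^{-m}.
\]
So, outside an event of probability at most $n|\Vcal|^Ce^{-m}\le\delta$, we have
$X_l=X_l'$ for all samples and all source sets.

Truncation does not increase the mean. It is $1$-Lipschitz, so it does not
increase the variance either. Apply Bernstein's inequality to
$Z_l=X_l'-\EE X_l'$ and to $Z_l=\sigma-X_l$, both of which are at most $B$.
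Since $2e^2/3<5$, each of the events $\frac1n\sum_lX_l'\ge\sigma+\epsilon$ and
$\widehat\sigma\le\sigma-\epsilon$ has probability at most
$(\delta/(2|\Vcal|))^C$. Summing over the source sets adds at most $\delta$ to
the failure probability.
\end{proof}

\end{document}
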